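\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\M{{\mathcal M}}
\def\W{{\mathcal W}}
\def\X{{\mathcal X}}
\def\Q{{\mathcal Q}}
\def\Ex{{\mathcal E}}
\def\SJ{{\Delta_J}}
\def\w{{\bf w}}
\def\vv{{\bf v}}
\def\z{{\bf z}}
\def\eps{\varepsilon}
\allowdisplaybreaks

\title{\bf Learning the weights of a Wasserstein barycenter: the consistency threshold and the minimax rate of aggregation beyond the real line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the prediction of a probability distribution on $[0,1]^d$ from $J$ candidate models. After $n$ independent training episodes, the aim is to predict as well as the best weighted Wasserstein barycenter of the candidates. For $d\ge2$, $J\ge3$ and densities bounded by $K$, we show that the minimax excess risk is $\min\{1,\sqrt{D/n},KJ/n\}$, where $D\asymp\log\binom{J+K^2}{J}$, up to a factor logarithmic in $n/D$. Uniformly consistent aggregation is therefore possible if and only if $D=o(n)$, and the empirically calibrated barycenter then achieves it. Without a density bound, three candidates in the plane defeat every procedure at every sample size, although the model has only two free parameters. For fixed $J$ and $K$, a mixture of barycenters attains the rate $(\log n)/n$, while no choice of a single weighting vector can improve on $n^{-1/2}$. The lower bounds rest on a construction in which the barycenter of three planar densities solves a parametric network flow problem.
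\end{abstract}

\section{Introduction}\label{sec-1}

In many prediction problems the quantity of interest is a whole distribution, and several models or information sources offer a version of it. A natural way to combine them is to take their Wasserstein barycenter \citep{AC11}, with weights fitted to the available evidence. This idea underlies barycentric coordinates in image processing \citep{BPC16}, distributional synthetic controls in econometrics \citep{Gun23}, and the aggregation scheme of \citet{APY25}, which is our starting point. These authors prove that the calibrated barycenter of finitely many measures on the real line is consistent. They then use it for prediction: weights fitted on past years of temperature records are applied to the candidate distributions of the next year. The present paper asks how many past episodes such a prediction requires, and whether it can succeed at all when the distributions are multivariate.

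On the line, a barycenter is a convex combination of quantile functions, so the problem is one of convex aggregation in a Hilbert space. The classical rate of convex aggregation is, up to a logarithmic refinement, $\min\{J/n,\sqrt{(\log J)/n}\}$ \citep{Nem00,Tsy03}, and empirical risk minimization attains it \citep{Lec13}. The same linear structure is behind the online guarantees on the line of \citet{KVB21} and the asymptotic optimality of distributional synthetic controls proved by \citet{ZZZ24}. It disappears in dimension $d\ge2$, where the coupling that defines the barycenter changes with the weights. The loss is then not geodesically convex, so regret bounds in metric spaces that assume this property \citep{Par21} do not apply.

Earlier multivariate results address other questions. One group concerns the stability or the estimation of a barycenter with prescribed weights \citep{CDM24,PPC25,LZC26}. Another concerns the recovery of the coordinates of one target, under regularity of the transport maps \citep{WJ22} or after entropic regularization \citep{MMA25}. Here the candidates change from one episode to the next, the target need not be a barycenter, and no smoothness is assumed. To our knowledge, neither the minimax rate nor the conditions for uniform consistency were known for this problem.

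Our main result, Theorem \ref{th-main}, determines both. Suppose that $d\ge2$, that $J\ge3$, and that all densities are bounded by a number $K$ larger than an absolute constant. Up to a factor logarithmic in $n/D$, the minimax excess risk over the best barycenter is
$$\min\Big\{1,\ \sqrt{\frac Dn},\ \frac{KJ}{n}\Big\},\qquad D=J\log\Big(1+\frac{K^2}{J}\Big)+K^2\log\Big(1+\frac{J}{K^2}\Big).$$
We draw three conclusions. First, $D=o(n)$ is the exact condition for uniform consistency, and the calibrated barycenter is uniformly consistent whenever any procedure is. Second, the number of parameters does not measure the difficulty of the problem. With three planar candidates the sample complexity is of order $\log K$, and for fixed $J$ aggregation without a density bound is possible exactly when $d=1$ or $J\le2$. Third, for fixed $K$ the Hilbert space rate survives in every dimension, up to a logarithm, but fitting one weighting vector no longer attains it (Theorem \ref{th-proper}). A mixture of barycenters does.

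The main new ingredient is a planar construction. We encode a capacitated flow problem in three densities, in such a way that their barycenter displays the optimal flow and the weights act on the costs. For a suitable network, the barycenter then switches between two distant shapes in any prescribed pattern while the weights travel along an arbitrarily short segment. The encoding is in the spirit of the universality of three-way transportation problems \citep{DO06} and of the hardness reduction of \citet{AB22}, in which the dimension and the number of measures grow. Here both are fixed, and the size of the densities has to be controlled. The upper bounds come from a nonlinear form of Maurey's sampling argument \citep{Pis81}.

Section \ref{sec-2} describes the statistical problem. Section \ref{sec-3} contains the upper bounds, and Section \ref{sec-4} the planar construction, the lower bounds and the main theorem. Section \ref{sec-5} closes the paper, and three auxiliary lemmas are proved in Appendix \ref{app-A}.

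\section{The aggregation problem over repeated episodes}\label{sec-2}

Let $\X=[0,1]^d$. For $1\le K\le\infty$, let $\mathcal P_K$ be the set of probability measures on $\X$ with a Lebesgue density bounded by $K$; thus $\mathcal P_\infty$ contains all absolutely continuous laws. We write $\W_2$ for the quadratic Wasserstein distance and $\W_1$ for the first-order Wasserstein distance with ground cost $\|x-y\|_1$. By duality, $\W_1(\nu,\nu')$ is a norm of $\nu-\nu'$. Since $y\mapsto|x-y|^2$ is $2$-Lipschitz on $\X$ for $\|\cdot\|_1$, gluing couplings gives
\begin{equation}\label{lip}
|\W_2^2(\nu,\mu)-\W_2^2(\nu',\mu)|\le2\,\W_1(\nu,\nu')
\end{equation}
for all laws $\mu,\nu,\nu'$ on $\X$.

A \emph{library} is a tuple $\M=(\mu_1,\dots,\mu_J)\in\mathcal P_K^J$, with $J\ge2$. For $\w$ in the unit simplex $\SJ$, its barycenter $\mu_B(\w)=\mu_B(\w;\M)$ is the minimizer of
$$F_\w(\nu):=\sum_{j=1}^Jw_j\W_2^2(\nu,\mu_j).$$
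By \citet{AC11}, this minimizer exists and is unique, and
\begin{equation}\label{mm}
\min_\nu F_\w(\nu)=\sum_jw_j\E|X_j|^2-\max\E\Big|\sum_jw_jX_j\Big|^2 .
\end{equation}
The maximum runs over all couplings with $X_j\sim\mu_j$, and $\mu_B(\w)$ is the law of $\sum_jw_jX_j$ under any maximizing coupling. Uniqueness and compactness imply that $\mu_B$ is continuous in $(\w,\M)$.

An \emph{episode} is a pair $Z=(\M,\mu_0)$ formed by a library and a target $\mu_0\in\mathcal P_K$. We observe independent episodes $Z_1,\dots,Z_n$ with a common unknown law. An aggregation rule is a measurable map $f$ from libraries to laws on $\X$, and its risk is $R(f):=\E\,\W_2^2(f(\M),\mu_0)$. For the barycentric rules we write
$$L_\w(Z):=\W_2^2(\mu_B(\w;\M),\mu_0),\qquad R(\w):=\E L_\w(Z).$$
The \emph{calibrated barycenter} uses a measurable choice of
\begin{equation}\label{erm}
\widehat\w_n\in\arg\min_{\w\in\SJ}\frac1n\sum_{t=1}^nL_\w(Z_t).
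\end{equation}
A general \emph{procedure} returns a rule $\widehat f$ that depends on $Z_1,\dots,Z_n$ and need not be barycentric. The minimax excess risk is
$$\Ex_n(J,K):=\inf_{\widehat f}\ \sup\Big\{\E R(\widehat f)-\min_{\w\in\SJ}R(\w)\Big\},$$
where the supremum is over all laws of episodes.

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line, and the constants implicit in $\asymp$ and $O(\cdot)$ are also absolute. Put $H(J,m):=J\log(1+m/J)+m\log(1+J/m)$. This function is increasing and concave in $m$, tends to $0$ as $m\to0$, and bounds $\log\binom{J+m}{m}$ from above. For $K<\infty$ we set
\begin{equation}\label{defs}
D:=H(J,K^2),\qquad\Psi:=\min\Big\{1,\sqrt{\frac Dn},\frac{KJ}n\Big\},\qquad\Lambda:=\log\Big(e+\frac nD\Big).
\end{equation}
We shall use the elementary estimates
\begin{equation}\label{Dsize}
D\asymp\begin{cases}J\log(eK^2/J),&J\le K^2,\\ K^2\log(eJ/K^2),&J>K^2,\end{cases}
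\qquad\quad D\le CJ\sqrt K .
\end{equation}

\section{Risk bounds for calibrated barycenters and their mixtures}\label{sec-3}

The plan of this section is to approximate every weighting vector by one with about $K^2$ atoms, simultaneously for most libraries. This bounds the metric entropy of the barycentric class, after which standard tools give the risk bounds. Unless stated otherwise, $K$ is finite.

\subsection{Preliminaries on convexity along mixtures}\label{sec-3.1}

We first quantify the convexity of $\W_2^2(\cdot,\mu)$ with respect to ordinary mixtures. Bounding the distance between couplings by a duality gap is a known device when the optimal map is Lipschitz \citep{LN21}. The idea of replacing smoothness by an integrated bound on the singularities of a convex function appears in \citet{CDM25}. We give a direct proof, since we need the linear dependence on $K$.

\begin{proposition}\label{prop-cvx}
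Let $\mu\in\mathcal P_K$, and let $\bar\nu=\sum_ip_i\nu_i$ be a finite mixture of laws on $\X$. With $\theta:=1/(2d^2K)$,
\begin{equation}\label{sc}
\sum_ip_i\W_2^2(\nu_i,\mu)-\W_2^2(\bar\nu,\mu)\ge\theta\sum_ip_i\W_1^2(\nu_i,\bar\nu).
\end{equation}
Consequently, for every library, every $\w\in\SJ$ and every law $\nu$ on $\X$,
\begin{equation}\label{var}
F_\w(\nu)-F_\w(\mu_B(\w))\ge\theta\,\W_1^2(\nu,\mu_B(\w)).
\end{equation}
\end{proposition}

\begin{proof}
Let $X\sim\mu$. Kantorovich duality and Brenier's theorem provide a continuous function $\psi$ on $\X$ with the following property. If $\phi(x):=\max_{y\in\X}\{\langle x,y\rangle-\psi(y)\}$ for $x\in\R^d$ and $Y:=\nabla\phi(X)$, then $(X,Y)$ is an optimal coupling of $\mu$ and $\bar\nu$, and $\phi(X)+\psi(Y)=\langle X,Y\rangle$ a.s. Let $(X,Y^i)$ be an optimal coupling of $\mu$ and $\nu_i$, and put $\Gamma_i:=\phi(X)+\psi(Y^i)-\langle X,Y^i\rangle$. Then
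$$\W_2^2(\nu_i,\mu)=\int(|x|^2-2\phi)\,d\mu+\int(|y|^2-2\psi)\,d\nu_i+2\E\Gamma_i,$$
so the left side of \eqref{sc} equals $2\sum_ip_i\E\Gamma_i$.

Fix a coordinate vector ${\bf e}_k$ and $t>0$. The definition of $\phi$ at $X\pm t{\bf e}_k$ gives
$$\Gamma_i\ge\pm t(Y^i_k-Y_k)-\big[\phi(X\pm t{\bf e}_k)-\phi(X)\mp t\,\partial_k\phi(X)\big].$$
Both brackets are nonnegative, and their sum is $\phi(X+t{\bf e}_k)+\phi(X-t{\bf e}_k)-2\phi(X)$. On each line parallel to ${\bf e}_k$, the function $\phi$ is convex with slope in $[0,1]$, so this second difference has integral at most $t^2$ over the line. Its expectation is thus at most $Kt^2$, and
$$\E\Gamma_i\ge t\,\E|Y_k^i-Y_k|-Kt^2 .$$
Optimizing in $t$ and summing over $k$ yields $\W_1(\nu_i,\bar\nu)\le2d\sqrt{K\E\Gamma_i}$, which proves \eqref{sc}.

Now apply \eqref{sc} to each $\mu_j$ with $\bar\nu=(1-t)\mu_B(\w)+t\nu$, and use $F_\w(\bar\nu)\ge F_\w(\mu_B(\w))$. We get $t\,[F_\w(\nu)-F_\w(\mu_B(\w))]\ge\theta t(1-t)\W_1^2(\nu,\mu_B(\w))$. Dividing by $t$ and letting $t\to0$ gives \eqref{var}.
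\end{proof}

\subsection{Sparse approximation of the barycentric class}\label{sec-3.2}

Let $\Delta_J^m$ be the set of weighting vectors whose entries are multiples of $1/m$, so that $\log|\Delta_J^m|\le H(J,m)$. Maurey's argument approximates $\w$ by sampling $m$ indices from it. As the barycenter is not linear in $\w$, we replace the usual variance computation by the replace-one stability argument of \citet{BE02} and \citet{SSSS10}.

\begin{proposition}\label{prop-sparse}
For every law $Q$ of episodes, every $\w\in\SJ$ and every integer $m\ge1$, there is $\vv\in\Delta_J^m$ with
$$\|L_\vv-L_\w\|_{L^2(Q)}\le8d^2K/\sqrt m .$$
The targets may here be arbitrary laws on $\X$.
\end{proposition}

\begin{proof}
Fix a library. Adding \eqref{var} for two vectors $\vv,\vv'$ and using \eqref{lip}, we find that $\omega:=\W_1(\mu_B(\vv),\mu_B(\vv'))$ satisfies
$$2\theta\omega^2\le\sum_j(v_j-v'_j)\big[\W_2^2(\mu_B(\vv'),\mu_j)-\W_2^2(\mu_B(\vv),\mu_j)\big]\le2\omega\|\vv-\vv'\|_1 .$$
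Hence $\omega\le\|\vv-\vv'\|_1/\theta$.

Draw indices $I_1,\dots,I_m,I_1'$ independently from $\w$. Let $\vv$ and $\vv'$ be the empirical frequencies of $(I_1,I_2,\dots,I_m)$ and of $(I_1',I_2,\dots,I_m)$. Then $\|\vv-\vv'\|_1\le2/m$, and $\vv'$ is independent of $I_1$. By exchangeability and \eqref{lip},
$$\E F_\w(\mu_B(\vv))-\E F_\vv(\mu_B(\vv))=\E\big[\W_2^2(\mu_B(\vv'),\mu_{I_1})-\W_2^2(\mu_B(\vv),\mu_{I_1})\big]\le\frac4{\theta m}.$$
Moreover, $\E F_\vv(\mu_B(\vv))\le\E F_\vv(\mu_B(\w))=F_\w(\mu_B(\w))$. Therefore \eqref{var} gives $\E\W_1^2(\mu_B(\vv),\mu_B(\w))\le4/(\theta^2m)$, and \eqref{lip} gives $\E(L_\vv(Z)-L_\w(Z))^2\le64d^4K^2/m$ for each fixed episode $Z$. The law of $\vv$ does not depend on $Z$, so we may integrate with respect to $Q$ and choose a suitable realization of $\vv$.
\end{proof}

\subsection{Excess risk of the two estimators}\label{sec-3.3}

We begin with the calibrated barycenter, which does not require knowledge of $K$.

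\begin{theorem}\label{th-erm}
For every law of episodes, even with arbitrary targets on $\X$,
$$\E R(\widehat\w_n)-\min_\w R(\w)\le Cd^2\Lambda\sqrt{D/n}.$$
The factor $\Lambda$ can be omitted if $J\le K^2$. If $d=1$ or $J=2$, the left side is at most $Cd\sqrt{J/n}$, also when $K=\infty$.
\end{theorem}

\begin{proof}
Let $P$ be the law of an episode and $P_n$ the empirical law. The excess risk is at most $2\E\sup_\w|(P_n-P)L_\w|$. We use symmetrization and Dudley's bound in truncated form (see \citealp{SST10}): if a class of $[0,1]$-valued functions has $L^2(Q)$ covering numbers at most $\mathcal N(\eps)$ for every $Q$, then for all $a\in[0,1]$,
$$\E\sup_g|(P_n-P)g|\le C\Big(a+\frac1{\sqrt n}\int_a^1\sqrt{\log(2\mathcal N(\eps))}\,d\eps\Big).$$
For the class $\{L_\w/(8d^2)\}$, Proposition \ref{prop-sparse} with $m=\lceil K^2/\eps^2\rceil$ and the concavity of $H$ give
$$\log\mathcal N(\eps)\le H(J,2K^2/\eps^2)\le2D/\eps^2 .$$
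The choice $a=\min\{1,\sqrt{D/n}\}$ proves the first claim. If $J\le K^2$, then $H(J,2K^2/\eps^2)\le CD\log(e/\eps)$, and we take $a=0$.

If $d=1$ or $J=2$, one coupling is optimal in \eqref{mm} for all $\w$, namely the quantile coupling or the optimal plan between $\mu_1$ and $\mu_2$. Then $|L_\w-L_{\w'}|\le2d\|\w-\w'\|_1$. The class $\{L_\w/(2d)\}$ thus has $\log\mathcal N(\eps)\le J\log(3/\eps)$, and we again take $a=0$.
\end{proof}

The theorem extends to distributions that are themselves estimated from samples, as in \citet{APY25}. Suppose that every measure in the training episodes is replaced by an estimate on $\X$ within $\W_1$-distance $\eps$. By \eqref{lip} and \eqref{var}, any barycenter of the estimates is within $\W_1$-distance $\sqrt{4\eps/\theta}$ of the true one. The bound on the risk of the fitted weights therefore increases by at most $C(\eps+d\sqrt{K\eps})$.

A faster rate is obtained from the progressive mixture rule (see \citealp{JRT08}), applied to a grid of barycenters. Let $m=\lceil n^2/J^2\rceil$ and $\theta_0=\theta/4$. For $0\le t\le n$, let $p_t$ be the probability vector on $\Delta_J^m$ with $p_t(\vv)\propto\exp(-\theta_0\sum_{i\le t}L_\vv(Z_i))$. Define the mixtures
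$$f_t(\M):=\sum_{\vv\in\Delta_J^m}p_t(\vv)\,\mu_B(\vv;\M),\qquad\widehat f_n:=\frac1{n+1}\sum_{t=0}^nf_t .$$

\begin{theorem}\label{th-mix}
For every law of episodes,
$$\E R(\widehat f_n)-\min_\w R(\w)\le Cd^2\,\frac{KJ}n\log\Big(e+\frac nJ\Big).$$
\end{theorem}

\begin{proof}
In the notation of Proposition \ref{prop-cvx}, put $r_i:=\W_2^2(\nu_i,\mu)-\W_2^2(\bar\nu,\mu)$. Then $\theta_0|r_i|\le1$, and $\sum_ip_ir_i\ge\theta_0\sum_ip_ir_i^2$ by \eqref{lip} and \eqref{sc}. Since $e^{-x}\le1-x+x^2$ on $[-1,1]$, it follows that $\sum_ip_ie^{-\theta_0r_i}\le1$. Introduce a further independent episode $Z_{n+1}$. The last inequality shows that the loss of $f_t$ on $Z_{t+1}$ is at most
$$-\theta_0^{-1}\log\sum_\vv p_t(\vv)e^{-\theta_0L_\vv(Z_{t+1})}.$$
The sum of these terms over $0\le t\le n$ telescopes, and is at most $\sum_{t=1}^{n+1}L_\vv(Z_t)+\theta_0^{-1}\log|\Delta_J^m|$ for each $\vv$. Taking expectations, and using convexity along mixtures and Proposition \ref{prop-sparse}, we obtain
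$$\E R(\widehat f_n)\le\min_\w R(\w)+\frac{8d^2K}{\sqrt m}+\frac{8d^2KJ\log(m+1)}{n+1}.$$
The choice of $m$ completes the proof.
\end{proof}

\section{Lower bounds and the consistency threshold}\label{sec-4}

All constructions in this section take place in the planar disc of radius $25$. This causes no loss of generality. A similarity maps the disc into $[0,1]^2$, multiplying densities by $2500$ and dividing losses by the same number, and a constant factor in $K$ changes $D,\Psi,\Lambda$ only by bounded factors. For $d>2$ we take products with the uniform law on $[0,1]^{d-2}$. Barycenters are then products as well, and projecting a prediction on the first two coordinates cannot increase its loss. We write $\Ex$ for the minimax excess risk on the disc, with arbitrary planar predictions allowed. On the disc, \eqref{lip} holds with a larger constant.

For a triple $\alpha=(\alpha_1,\alpha_2,\alpha_3)$ of absolutely continuous laws and $|s|\le1$, put
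$$\pi(s):=\tfrac13(1+s,1-s,1),\qquad F^\alpha_s(\nu):=\sum_{j=1}^3\pi_j(s)\W_2^2(\nu,\alpha_j),\qquad\Phi^\alpha(s):=\min_\nu F_s^\alpha(\nu),$$
and let $\nu_s^\alpha$ be the minimizer. Note that $F_s^\alpha(\nu)$ is affine in $s$.

\subsection{Planar barycenters that solve flow problems}\label{sec-4.1}

Consider a finite simple bipartite graph with vertex classes $A,B$ and nonempty edge set $E$. We identify the vertices with labels in $[0,3]$, and assume that
\begin{equation}\label{sidon}
\text{the $|A||B|$ sums $a+b$ differ pairwise by at least $\kappa$, where $0<\kappa\le1$.}
\end{equation}
Fix $x^0\in[0,1]^E$. Let $\Q$ be the set of all $x\in[0,1]^E$ that have the same sum as $x^0$ over the edges at each vertex. Given functions $u,v:A\to[-1,1]$, the flow problem is to maximize over $\Q$ the linear function
$$T_s(x):=\frac1{|E|}\sum_{ab\in E}\big(s\,u(a)+v(a)\big)\,b\,x_{ab}.$$

We represent each $x\in\Q$ by a planar measure. To an edge $ab$ we attach two points of $\R^3$ with zero coordinate sum,
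$$\tau_{ab}:=(a,\,b,\,-a-b),\qquad\tau'_{ab}:=(b+7,\,a-7,\,-a-b),$$
and we call all such points \emph{good}. Let
$$P_x:=\frac1{|E|}\sum_{ab\in E}\big[x_{ab}\,\delta_{\tau_{ab}}+(1-x_{ab})\,\delta_{\tau'_{ab}}\big].$$
The three marginals $m_1,m_2,m_3$ of $P_x$ do not depend on $x\in\Q$. Finally, let $\z_1,\z_2,\z_3$ be planar unit vectors with sum zero, put $y(\tau):=\frac23\sum_j\tau_j\z_j$, and let $\nu[x]$ be the image of $P_x$ under $y$. The map $y$ is injective on points with zero coordinate sum.

The next proposition says that the value and the solution of the flow problem can be read from a barycenter problem.

\begin{proposition}\label{prop-flow}
There is an absolute constant $c_*\in(0,1)$ for which the following holds. Let $\eta:=c_*\kappa^2/|E|$, $0<\ell\le\kappa/6$ and $0<h\le1$. There are a triple $\alpha$ with densities at most $1/(8\ell h)$ and an affine function $\Phi_0$ such that, whenever $\max\{|s|,\|v\|_\infty\}\le\rho\le1$ and $\delta:=\rho\ell+(\rho^2+h)/\eta$:
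\begin{itemize}
\item[(a)] $\big|\Phi^\alpha(s)-\Phi_0(s)+\frac23\eta\max_\Q T_s\big|\le C\eta\delta$;
\item[(b)] some $x\in\Q$ satisfies $T_s(x)\ge\max_\Q T_s-C\delta$ and $\W_1(\nu^\alpha_s,\nu[x])\le C(\eta+\rho+\ell+\delta)$;
\item[(c)] every maximizer $x$ of $T_s$ on $\Q$ satisfies $F_s^\alpha(\nu[x])\le\Phi^\alpha(s)+C(\eta\delta+\ell^2)$.
\end{itemize}
\end{proposition}

\begin{proof}
We argue in four steps.

\medskip\noindent\emph{Step 1: the three laws.} Define functions of the first, second and third coordinate, respectively, by
$$u_1(a)=u(a),\quad v_1(a)=v(a),\quad u_1(b+7)=v_1(b+7)=0;$$
$$u_2(b)=0,\quad u_2(a-7)=u(a);\qquad u_3(-a-b)=-u(a).$$
The last one is well defined by \eqref{sidon}. At every good point, $u_1+u_2+u_3=0$. For each $j$, take independent variables $\tau_j\sim m_j$, $U_j\sim\mathrm{Unif}(-\ell,\ell)$ and $V_j\sim\mathrm{Unif}(-h,h)$. Put $\xi_j:=\tau_j+U_j$, and let $\alpha_j$ be the law of
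$$X_j:=2\xi_j\z_j+V_j\z_j^\perp+\eta\big(u_j(\tau_j)+v_j(\tau_j)\big)\z_2,$$
where $v_2=v_3=0$ and $\z_j^\perp$ is a unit normal to $\z_j$. Each $\alpha_j$ is a mixture of uniform laws on rectangles of area $8\ell h$ inside the disc.

Every coupling of the $\alpha_j$ lifts to a coupling of the vectors $(\tau_j,U_j,V_j)$. For such a coupling, let $\mathcal B$ be the event that $\tau=(\tau_1,\tau_2,\tau_3)$ is not good, and let $q$ be its probability. On $\mathcal B$ we have $|\tau_1+\tau_2+\tau_3|\ge\kappa$. Indeed, this follows from \eqref{sidon} if $(\tau_1,\tau_2)$ lies in $A\times B$ or in $(B+7)\times(A-7)$, and in the other two cases the sum has absolute value at least $1$. Hence $r:=\xi_1+\xi_2+\xi_3$ satisfies $|r|\ge\kappa/2$ on $\mathcal B$.

\medskip\noindent\emph{Step 2: expansion of the objective.} By \eqref{mm}, we have to maximize $\E|Y|^2$, where $Y:=(1+s)X_1+(1-s)X_2+X_3$. Write $Y=S+S'+O(\eta{\bf1}_{\mathcal B}+\rho^2+h)$, with
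$$S:=2\sum_j\xi_j\z_j,\qquad S':=2s(\xi_1\z_1-\xi_2\z_2)+\eta(su_1-su_2+v_1)\z_2=O(\rho).$$
Since $\langle\z_i,\z_j\rangle=-1/2$ for $i\ne j$, we have $\langle S,\z_j\rangle=3\xi_j-r$ and $|S|^2=6\sum_j\xi_j^2-2r^2$. Expanding the square and using $|\xi_2-\tau_2|\le\ell$ gives
\begin{equation}\label{expand}
\begin{split}
|Y|^2={}&\Big[6\sum_j\xi_j^2+12s(\xi_1^2-\xi_2^2)-6\eta su_2\xi_2\Big]\\
&-2r^2+6\eta(su_1+v_1)\tau_2+O\big(\eta{\bf1}_{\mathcal B}+\rho|r|+\eta\delta\big).
\end{split}
\end{equation}
Each term in the bracket involves one index $j$ only. The expectation of the bracket is therefore an affine function $\chi(s)$ that does not depend on the coupling. Note also that $(su_1+v_1)\tau_2$ has expectation $T_s(x)$ when $\tau\sim P_x$.

\medskip\noindent\emph{Step 3: comparison with the flow problem.} Given $x\in\Q$, take $\tau\sim P_x$. Independently, put $U_j=\ell\langle\Theta,\z_j\rangle$, with $\Theta$ uniform on the unit sphere of $\R^3\supset\R^2$, and take the $V_j$ independent of everything else. Each $U_j$ is uniform on $(-\ell,\ell)$ and $\sum_jU_j=0$. For this coupling $q=0$ and $r=0$, so
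\begin{equation}\label{low}
\E|Y|^2\ge\chi(s)+6\eta T_s(x)-C\eta\delta .
\end{equation}
Conversely, take any coupling. Lemma \ref{lem-round} gives $x\in\Q$ such that the law of $\tau$ is within $4|E|q$ of $P_x$ in the $\ell^1$ norm. We have $-2r^2+O(\rho|r|)\le-r^2+O(\rho^2)$ and $\E r^2\ge\kappa^2q/4$. Thus \eqref{expand} yields
\begin{equation}\label{up}
\begin{split}
\E|Y|^2&\le\chi(s)+6\eta T_s(x)-\tfrac14\kappa^2q+C\eta|E|q+C\eta\delta\\
&\le\chi(s)+6\eta T_s(x)-\tfrac18\kappa^2q+C\eta\delta,
\end{split}
\end{equation}
provided that $c_*$ is small enough.

\medskip\noindent\emph{Step 4: conclusion.} Relations \eqref{mm}, \eqref{low} and \eqref{up} give (a). For a maximizing coupling they also give $T_s(x)\ge\max_\Q T_s-C\delta$ and $|E|q\le C\delta$. Under that coupling $Y/3$ has law $\nu_s^\alpha$, and $|Y/3-y(\tau)|\le C(\eta+\rho+\ell+h)$. Since $h\le\delta$, this proves (b). For (c), use the coupling of \eqref{low} and the inequality
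$$F^\alpha_s(\nu[x])\le\sum_j\pi_j(s)\E|X_j-y(\tau)|^2=\sum_j\pi_j(s)\E|X_j|^2-\tfrac19\E|Y|^2+\E|Y/3-y(\tau)|^2 .$$
The first two terms on the right add up to at most $\Phi^\alpha(s)+C\eta\delta$. Outside $\mathcal B$ we have $|Y/3-y(\tau)|\le C(\rho+\ell+h)$, so the last term is at most $C(\eta\delta+\ell^2)$.
\end{proof}

\subsection{A barycenter with one switch, and one with many}\label{sec-4.2}

We apply Proposition \ref{prop-flow} to two graphs. The first is the complete bipartite graph with $A=\{0,1\}$ and $B=\{0,2\}$, for which we take $\kappa=1$, $x^0\equiv1/2$, $u(a)=2a-1$ and $v=0$. Here $\Q$ is the segment between the perfect matchings $x^+=\{(0,0),(1,2)\}$ and $x^-=\{(0,2),(1,0)\}$, and $T_s(x^\pm)=\pm s/2$. The laws
$$\nu^+:=\nu[x^+],\qquad\nu^-:=\nu[x^-]$$
are distinct and involve no parameters. Let $\beta=\beta(\ell,h)$ be the resulting triple. Parts (a) and (c), with $\rho=|s|$, show that there are absolute constants $\lambda>0$ and $\eps_0\in(0,1/8]$, and a number $a_\beta$, such that for $\ell\le\eps_0$,
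\begin{align}
\big|\Phi^\beta(s)-\Phi^\beta(0)-a_\beta s+\lambda|s|\big|&\le\lambda|s|/20&&\text{if }h/\eps_0\le|s|\le\eps_0,\label{kink}\\
F^\beta_{\pm\gamma}(\nu^\pm)-\Phi^\beta(\pm\gamma)&\le C(\gamma^2+\ell+h)&&\text{if }0\le\gamma\le1.\label{shape}
\end{align}
So $\Phi^\beta$ has a corner at the origin, rounded at scale $h$.

The second graph consists of many short paths and one long path between two hubs. The short paths act as switches. The long path carries almost all the mass, and conservation of flow forces it to respond to every switch.

\begin{proposition}\label{prop-osc}
Let $M\ge2$ be an integer, let $0<\rho_0\le1$, and put $s_i:=i\rho_0M^{-17}$. For every $\sigma\in\{+,-\}^M$ there is a triple $\alpha$ with densities at most $CM^{37}/\rho_0$ such that
$$\W_1(\nu^\alpha_{s_i},\nu^{\sigma_i})\le C/M,\qquad i=1,\dots,M.$$
\end{proposition}

\begin{proof}
Join two vertices $a_*\in A$ and $b_*\in B$ by the internally disjoint paths
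$$a_*,\ b_{k,1},\ a_{k,1},\ \dots,\ b_{k,n_k},\ a_{k,n_k},\ b_*\qquad(k=0,\dots,M-1),$$
where $n_0=2M^2$ and $n_k=1$ for $k\ge1$. Then $|A|=|B|=2M^2+M$ and $|E|\asymp M^2$. Assign the provisional labels $a_{0,i}=i\bmod2$, $b_{0,i}=2(i\bmod2)$, $b_{k,1}=2$ for $k\ge1$, and $0$ to all other vertices. Put $\kappa:=1/(M|A|^2)\asymp M^{-5}$. Number each vertex class from $0$ to $|A|-1$, giving $b_*$ the number $0$. Add $j\kappa$ to the label of vertex $j$ of $A$, and $j|A|\kappa$ to that of vertex $j$ of $B$. The fractional parts of the sums $a+b$ are now distinct multiples of $\kappa$ in $[0,1/M)$, so \eqref{sidon} holds.

For $z\in[0,1]^M$, let $x(z)$ equal $z_k$ on the edges $a_{k,i}b_{k,i}$ and $1-z_k$ on the other edges of path $k$. If $x^0=x(z^0)$, then $\Q=\{x(z):\sum_kz_k=\sum_kz_k^0\}$. Apart from $O(M)$ edges, $E$ splits into four groups of equal size. The labels in these groups are within $1/M$ of $(0,0)$, $(1,2)$, $(0,2)$ and $(1,0)$, and $x(z)$ takes the values $z_0,z_0,1-z_0,1-z_0$ on them. Hence
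\begin{equation}\label{macro}
\W_1\big(\nu[x(z)],\ z_0\nu^++(1-z_0)\nu^-\big)\le C/M .
\end{equation}

Next we choose the costs. Let $\rho:=\rho_0M^{-16}$, so that $s_i=i\rho/M$. Let $\zeta_i$ be $1$ if $\sigma_i=+$ and $0$ otherwise. For $1\le k<M$, set $u(a_{k,1}):=\zeta_k-\zeta_{k+1}$ and
$$v(a_{k,1}):=\begin{cases}-u(a_{k,1})(k+\frac12)\rho/M,&u(a_{k,1})\ne0,\\ -\rho,&u(a_{k,1})=0.\end{cases}$$
Put $u=v=0$ on the rest of $A$. Since $b_*=0$,
$$T_{s_i}(x(z))=\frac1{|E|}\sum_{k\ge1}t_{ik}z_k,\qquad t_{ik}:=b_{k,1}\big(s_iu(a_{k,1})+v(a_{k,1})\big),\qquad|t_{ik}|\ge\rho/M .$$
Define $z^{(i)}$ by $z^{(i)}_0=\zeta_i$ and $z^{(i)}_k={\bf1}\{t_{ik}>0\}$ for $k\ge1$. When $i$ increases to $i+1$, coordinate $i$ changes by $\zeta_i-\zeta_{i+1}$, coordinate $0$ changes by the opposite amount, and the others stay fixed. With $x^0:=x(z^{(1)})$, every $x(z^{(i)})$ therefore belongs to $\Q$. For all $x(z)\in\Q$,
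\begin{equation}\label{margin}
T_{s_i}(x(z^{(i)}))-T_{s_i}(x(z))\ge\frac\rho{M|E|}\sum_{k\ge1}|z_k-z_k^{(i)}|\ge\frac\rho{M|E|}\,|z_0-\zeta_i|,
\end{equation}
where the last step uses $\sum_kz_k=\sum_kz_k^{(i)}$.

Apply Proposition \ref{prop-flow} with $\ell=\kappa/6$ and $h=\rho M^{-16}$. The densities are at most $CM^{37}/\rho_0$, while $\eta\asymp M^{-12}$ and $\delta\le C\rho M^{-4}$. By \eqref{margin}, the point $x(z)$ given by part (b) at $s=s_i$ has $|z_0-\zeta_i|\le C/M$. The claim follows from part (b) and \eqref{macro}.
\end{proof}

\subsection{From switching to statistical lower bounds}\label{sec-4.3}

We form libraries of $J\ge3$ candidates by repeating the members of a triple. For a real number $m\in[1,J]$, Lemma \ref{lem-cube} provides an integer $N=N(m)\ge cm\log(eJ/m)$ and vectors $\omega_1,\dots,\omega_{J-1}\in\{\pm1\}^N$. Given a triple $\alpha$ and $i\le N$, let $\M^i(\alpha)$ be the library with $\mu_J=\alpha_3$ and, for $j<J$, with $\mu_j=\alpha_1$ if $\omega_j(i)=1$ and $\mu_j=\alpha_2$ otherwise. If $w_J=1/3$, then
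\begin{equation}\label{realize}
\mu_B(\w;\M^i(\alpha))=\nu^\alpha_{s(i)}\quad\text{for all $i$ and $\alpha$},\qquad\text{where }s=\tfrac32\sum_{j<J}w_j\omega_j\in\R^N .
\end{equation}
By the same lemma, a vector $s$ arises in this way whenever $\max_i|s(i)-t|\le1/(4\sqrt m)$ for some $|t|\le1/2$.

The targets will be drawn from the triple $\beta$, with slightly biased probabilities. The price of not knowing the direction of the bias is
$$G(t,\gamma):=\Phi^\beta(t)-\tfrac12\big[\Phi^\beta(t+\gamma)+\Phi^\beta(t-\gamma)\big],$$
and Lemma \ref{lem-assouad} converts it into a lower bound on $\Ex$. By \eqref{kink},
\begin{equation}\label{G}
G(0,\gamma)\ge\tfrac{19}{20}\lambda\gamma\qquad\text{if }\ell\le\eps_0\text{ and }h/\eps_0\le\gamma\le\eps_0 .
\end{equation}
Put $t_K:=1/(8\eps_0^2K)$. From now on $K\ge K_0$, where the absolute constant $K_0$ is so large that $2t_K\le\eps_0$.

\begin{proposition}\label{prop-lb}
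There are absolute constants $\eps_1\in(0,\eps_0]$ and $C_1\ge1$ such that the following holds for $J\ge3$.
\begin{itemize}
\item[(a)] If $m\in[1,J]$, $0<\gamma\le\eps_0$, $12n\gamma^2\le N(m)$ and $\min\{\gamma,t_K\}\le1/(4\sqrt m)$, then $\Ex\ge c\min\{\gamma,K\gamma^2\}$.
\item[(b)] If $M=2^p$ for an integer $p\ge1$, $C_1M^{37}\sqrt J\le K$, $1/(\eps_1M)\le\gamma\le\eps_1$ and $12n\gamma^2\le pN(J)$, then $\Ex\ge c\gamma$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) Take $\beta$ with $\ell=\eps_0$ and $h=\eps_0t_K$, so that its densities are at most $K$. We apply Lemma \ref{lem-assouad} to the libraries $\M^i(\beta)$.

Suppose first that $\gamma<t_K$. Let $k=\lceil t_K/\gamma\rceil$, so that $t_K\le k\gamma\le2t_K$. We have the identity
$$G(0,k\gamma)=\sum_{|j|<k}(k-|j|)\,G(j\gamma,\gamma),$$
whose coefficients add up to $k^2$. By \eqref{G}, some $t=j\gamma$ with $|t|+\gamma\le\eps_0$ satisfies $G(t,\gamma)\ge c\gamma/k\ge cK\gamma^2$. For any signs $\sigma_i$, the values $s(i)=t+\sigma_i\gamma$ are realized in \eqref{realize}. Condition \eqref{oracle} of the lemma then holds with left side zero.

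Suppose now that $\gamma\ge t_K$. Take $t=0$, and realize $s(i)=\sigma_it_K$. The affine function $s\mapsto F^\beta_s(\nu^\beta_{\pm t_K})$ equals $\Phi^\beta$ at $\pm t_K$ and is at least $\Phi^\beta$ at $0$. Together with \eqref{kink}, this gives
$$F^\beta_{\pm\gamma}(\nu^\beta_{\pm t_K})\le\Phi^\beta(0)+\frac\gamma{t_K}\big[\Phi^\beta(\pm t_K)-\Phi^\beta(0)\big]\le\Phi^\beta(\pm\gamma)+\frac{\lambda\gamma}{10}.$$
In view of \eqref{G}, condition \eqref{oracle} holds, and $\Ex\ge c\gamma$.

(b) Take $m=J$, and identify $\{1,\dots,M\}$ with $\{+,-\}^p$. For $r\le p$, let $\alpha^r$ be the triple of Proposition \ref{prop-osc} with $\rho_0=1/(4\sqrt J)$ and with the $r$-th coordinate as sign pattern. Its densities are at most $K$ if $C_1$ is large. We use the $pN(J)$ libraries $\M^i(\alpha^r)$, and the targets $\beta$ with $\ell=h=1/M$, whose densities are at most $M^2/8\le K$.

Given signs $(\sigma_{i,r})$, let $k(i)\in\{1,\dots,M\}$ correspond to $(\sigma_{i,1},\dots,\sigma_{i,p})$. Choose $\w$ with $s(i)=s_{k(i)}$ in \eqref{realize}. For all $i$ and $r$, the law $\mu_B(\w;\M^i(\alpha^r))$ is then within $\W_1$-distance $C/M$ of $\nu^{\sigma_{i,r}}$. By \eqref{lip} and \eqref{shape}, the left side of \eqref{oracle}, with $t=0$, is at most $C(\gamma^2+1/M)\le2C\eps_1\gamma$. For small $\eps_1$, this is at most $G(0,\gamma)/4$ by \eqref{G}, and Lemma \ref{lem-assouad} applies.
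\end{proof}

\subsection{The minimax rate and its consequences}\label{sec-4.4}

We can now match the bounds of Section \ref{sec-3}. Recall the quantities $D$, $\Psi$ and $\Lambda$ from \eqref{defs}.

\begin{theorem}\label{th-main}
There are absolute constants $c,C,K_0$ such that, for all $d\ge2$, $J\ge3$, $K_0\le K<\infty$ and $n\ge1$,
$$c\,\Lambda^{-1/2}\,\Psi\ \le\ \Ex_n(J,K)\ \le\ Cd^2\Lambda\,\Psi .$$
\end{theorem}

\begin{proof}
\emph{Step 1: the upper bound.} Losses are at most $d$, and Theorem \ref{th-erm} covers the case $\Psi=\sqrt{D/n}$. If $\Psi=KJ/n$, then $n/D\ge(KJ/D)^2\ge cK$ by \eqref{Dsize}. Hence $n/J\le C\sqrt K\,n/D\le C(n/D)^{3/2}$, and the logarithm in Theorem \ref{th-mix} is at most $C\Lambda$.

\medskip\noindent\emph{Step 2: two lower bounds.} The minimax risk is nonincreasing in $n$, and $\Psi\asymp\Lambda\asymp1$ for $n\le\lceil D\rceil$. We may therefore assume that $n\ge D$. Let $g(x):=\min\{\sqrt x,Kx\}$ and $m_0:=\min\{J,K^2\}$. Proposition \ref{prop-lb}(a) gives
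\begin{align}
\Ex&\ge c\,g\big(\min\{1/m,\ m\log(eJ/m)/n\}\big)\qquad\text{for all }m\in[1,J],\label{E1}\\
\Ex&\ge c\,g\big(m_0\log(eJ/m_0)/n\big).\label{E2}
\end{align}
In both cases, $\gamma^2$ is taken to be a small multiple of the argument of $g$, which is bounded. For \eqref{E2} we use $m=\max\{1,4\eps_0^4m_0\}$, so that $t_K\le1/(4\sqrt m)$.

\medskip\noindent\emph{Step 3: the case $J\le K^2$.} Let $C_2$ be a large absolute constant. If $K^2/J\le(C_2n/D)^{37}$, then $D\le CJ\Lambda$ by \eqref{Dsize}. Since \eqref{E2} reads $\Ex\ge c\min\{\sqrt{J/n},KJ/n\}$, the claim follows.

Otherwise, let $M=2^p$ be the largest power of two with $C_1M^{37}\sqrt J\le K$. For large $C_2$ we have $pN(J)\ge cD$ and $M\ge c\sqrt{C_2n/D}$, with $c$ independent of $C_2$. Take $\gamma=c'\sqrt{D/n}$ with $c'$ small, also independent of $C_2$. All conditions of Proposition \ref{prop-lb}(b) hold once $C_2$ is large enough, and so $\Ex\ge c\sqrt{D/n}$.

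\medskip\noindent\emph{Step 4: the case $J>K^2$.} Put $L_1:=\log(eJ/K^2)\asymp D/K^2$. If $n\le K^2D$, then \eqref{E2} gives $\Ex\ge c\sqrt{D/n}$. We may thus assume that $n>K^2D\ge cK^4L_1$. We shall use that $g(x)\ge cKx$ for $x\le C/K^2$.

If $J\le\sqrt n$, then $J/n\le C/K^2$, and \eqref{E1} with $m=J$ gives $\Ex\ge cKJ/n$. If $J>\sqrt n$, let $L_2:=\log(eJ/\sqrt n)\le CL_1$. Then $\sqrt{L_2/n}\le C/K^2$, and \eqref{E1} with $m=\max\{1,\sqrt{n/L_2}\}$ gives $\Ex\ge cK\sqrt{L_2/n}$. Finally,
$$L_1=L_2+\tfrac12\log(n/K^4)\le L_2+\tfrac12\log(n/D)+\tfrac12\log(CL_1).$$
Hence $L_1\le CL_2\Lambda$, and $K\sqrt{L_2/n}\ge c\Lambda^{-1/2}\sqrt{D/n}$.
\end{proof}

For large density bounds no logarithmic gap remains. If $K\ge(en)^C$, then Steps 2 and 3 together with Theorem \ref{th-erm} show that $\Ex_n(J,K)$ has the exact order $\min\{1,\sqrt{J\log K/n}\}$ for fixed $d$, and that the calibrated barycenter attains it. In general the gap depends only on $n/D$, so it does not affect the location of the consistency threshold.

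\begin{corollary}\label{cor-1}
Fix $d\ge2$, and let $J_n\ge3$ and $K_0\le K_n<\infty$. The following are equivalent:
\begin{itemize}
\item[(i)] $\Ex_n(J_n,K_n)\to0$;
\item[(ii)] the worst-case excess risk of the calibrated barycenter \eqref{erm} tends to zero;
\item[(iii)] $J_n\log(1+K_n^2/J_n)+K_n^2\log(1+J_n/K_n^2)=o(n)$.
\end{itemize}
\end{corollary}

\begin{proof}
Theorem \ref{th-erm} shows that (iii) implies (ii), which implies (i). By \eqref{Dsize} we have $\Psi\ge c\min\{1,D/n\}$. The lower bound of Theorem \ref{th-main} therefore stays away from zero along any subsequence on which $D/n$ does, so (i) implies (iii).
\end{proof}

When the densities are unrestricted, aggregation fails even if some barycenter predicts almost perfectly. In particular, multiplying the oracle risk by a constant does not restore a useful guarantee.

\begin{corollary}\label{cor-2}
For fixed $d$ and $J\ge2$, we have $\Ex_n(J,\infty)\to0$ if and only if $d=1$ or $J=2$. If $d\ge2$ and $J\ge3$, then for every $n$, every $\eps>0$ and every procedure $\widehat f$, there is a law of episodes with bounded densities for which
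$$\min_\w R(\w)\le\eps\qquad\text{and}\qquad\E R(\widehat f)\ge c .$$
\end{corollary}

\begin{proof}
The positive statement is contained in Theorem \ref{th-erm}. For the negative one we may take $J=3$, since candidates can be repeated. Let $M=2^p$ with $p\ge2n$ large. Choose the library uniformly among the triples $\alpha^1,\dots,\alpha^p$ from the proof of Proposition \ref{prop-lb}(b). Given $\sigma\in\{+,-\}^p$, attach to $\alpha^r$ the target $\widetilde\nu^{\sigma_r}$, where $\widetilde\nu^\pm$ is the convolution of $\nu^\pm$ with the uniform law on the disc of radius $1/M$. If $k$ corresponds to $\sigma$, the weights $\pi(s_k)$ have risk at most $C/M\le\eps$.

Now let $\sigma$ be uniformly random. With probability at least $1/2$, the index $r$ of a new episode has not occurred in training, and $\sigma_r$ is then independent of the data. By the triangle inequality, the average risk of any procedure is at least $\frac18\W_2^2(\widetilde\nu^+,\widetilde\nu^-)\ge c$.
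\end{proof}

Our last result explains why Theorem \ref{th-mix} uses a mixture. Slow rates for estimators confined to a nonconvex class are familiar from regression \citep{LBW98}. The same obstruction arises here with two candidates.

\begin{theorem}\label{th-proper}
Let $d\ge2$, $J\ge2$ and $K\ge K_0$. Every procedure that returns a weighting vector $\widetilde\w_n$ satisfies $\E R(\widetilde\w_n)-\min_\w R(\w)\ge c/\sqrt n$ for some law of episodes.
\end{theorem}

\begin{proof}
Let $\mu_2=\dots=\mu_J$ and $t=2w_1-1$. We use two equally likely kinds of episodes. In the first, $\mu_1$, $\mu_2$ and $\mu_0$ are uniform on the pairs $\pm(\sqrt3/2,1/2)$, $\pm(\sqrt3/2,-1/2)$ and $\pm(0,1)$, respectively. In the second, $\mu_1$ and $\mu_2$ are the point masses at $(1/2,0)$ and $(-1/2,0)$, and $\mu_0$ equals $\mu_1$ with probability $(1+\gamma)/2$ and $\mu_2$ otherwise. Convolve all these laws with the uniform law on a disc of radius $r$.

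The risk has the form $R_\gamma(t)=S(t)-\gamma t/4$, where $S$ is continuous and, by reflection, even. The unsmoothed candidates have a unique optimal plan, and hence a unique midpoint. It follows that, as $r\to0$,
$$S(0)\to\tfrac12\big(\tfrac74+\tfrac14\big)=1,\qquad S(1)\to\tfrac12\big(1+\tfrac12\big)=\tfrac34 .$$
Fix an absolute $r$ with $S(1)<S(0)$, enlarging $K_0$ if necessary. Then $S$ has minimizers $\pm t_*$ with $t_*>0$. For every $t$ and every $\gamma>0$,
$$\big[R_\gamma(t)-\min R_\gamma\big]+\big[R_{-\gamma}(t)-\min R_{-\gamma}\big]\ge\gamma t_*/2 .$$
For $\gamma=c/\sqrt n$, the two laws of the training sample are within total variation distance $1/2$ by Pinsker's inequality. Under one of them, the expected excess risk is thus at least $\gamma t_*/8$.
\end{proof}

\section{Conclusions}\label{sec-5}

We have determined when the weights of a Wasserstein barycenter can be learned from past episodes. On the line, or with two candidates, one coupling serves all weights, and a finite number of parameters guarantees uniform consistency. In every other case the coupling can change drastically with the weights, and the sample complexity is of order $\log\binom{J+K^2}{J}$. Empirical calibration reaches this threshold without knowing $K$. It also attains the minimax rate, up to a logarithmic factor, except in the regime $KJ/n\ll\sqrt{D/n}$, where a mixture of barycenters attains it. We have not closed the logarithmic gap in Theorem \ref{th-main}, and we make no claim about the computational cost of either estimator.

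\begin{thebibliography}{99}\small

\bibitem[Agueh and Carlier(2011)]{AC11} Agueh, M. and G. Carlier (2011). Barycenters in the Wasserstein space. \emph{SIAM J. Math. Anal.} 43, 904--924.

\bibitem[Ahuja et~al.(1993)]{AMO93} Ahuja, R. K., T. L. Magnanti, and J. B. Orlin (1993). \emph{Network Flows}. Prentice Hall.

\bibitem[Altschuler and Boix-Adser\`a(2022)]{AB22} Altschuler, J. M. and E. Boix-Adser\`a (2022). Wasserstein barycenters are NP-hard to compute. \emph{SIAM J. Math. Data Sci.} 4, 179--203.

\bibitem[Androulakis et~al.(2025)]{APY25} Androulakis, E., G. I. Papayiannis, and A. N. Yannacopoulos (2025). Barycentric model aggregation in the Wasserstein space of distributions and a variational approach to consistency. arXiv:2507.11719.

\bibitem[Blumer et~al.(1989)]{BEHW89} Blumer, A., A. Ehrenfeucht, D. Haussler, and M. K. Warmuth (1989). Learnability and the Vapnik--Chervonenkis dimension. \emph{J. ACM} 36, 929--965.

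\bibitem[Bonneel et~al.(2016)]{BPC16} Bonneel, N., G. Peyr\'e, and M. Cuturi (2016). Wasserstein barycentric coordinates: histogram regression using optimal transport. \emph{ACM Trans. Graph.} 35(4).

\bibitem[Bousquet and Elisseeff(2002)]{BE02} Bousquet, O. and A. Elisseeff (2002). Stability and generalization. \emph{J. Mach. Learn. Res.} 2, 499--526.

\bibitem[Carlier et~al.(2024)]{CDM24} Carlier, G., A. Delalande, and Q. M\'erigot (2024). Quantitative stability of barycenters in the Wasserstein space. \emph{Probab. Theory Related Fields} 188.

\bibitem[Carlier et~al.(2025)]{CDM25} Carlier, G., A. Delalande, and Q. M\'erigot (2025). Quantitative stability of the pushforward operation by an optimal transport map. \emph{Found. Comput. Math.} 25.

\bibitem[De~Loera and Onn(2006)]{DO06} De Loera, J. A. and S. Onn (2006). All linear and integer programs are slim 3-way transportation programs. \emph{SIAM J. Optim.} 17, 806--821.

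\bibitem[Gu\'edon et~al.(2022)]{GKKMR22} Gu\'edon, O., F. Krahmer, C. K\"ummerle, S. Mendelson, and H. Rauhut (2022). On the geometry of polytopes generated by heavy-tailed random vectors. \emph{Commun. Contemp. Math.} 24.

\bibitem[Gunsilius(2023)]{Gun23} Gunsilius, F. F. (2023). Distributional synthetic controls. \emph{Econometrica} 91, 1105--1117.

\bibitem[Juditsky et~al.(2008)]{JRT08} Juditsky, A., P. Rigollet, and A. B. Tsybakov (2008). Learning by mirror averaging. \emph{Ann. Statist.} 36, 2183--2206.

\bibitem[Korotin et~al.(2021)]{KVB21} Korotin, A., V. V'yugin, and E. Burnaev (2021). Mixability of integral losses: a key to efficient online aggregation of functional and probabilistic forecasts. \emph{Pattern Recognition} 120.

\bibitem[Lecu\'e(2013)]{Lec13} Lecu\'e, G. (2013). Empirical risk minimization is optimal for the convex aggregation problem. \emph{Bernoulli} 19, 2153--2166.

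\bibitem[Lee et~al.(1998)]{LBW98} Lee, W. S., P. L. Bartlett, and R. C. Williamson (1998). The importance of convexity in learning with squared loss. \emph{IEEE Trans. Inform. Theory} 44, 1974--1980.

\bibitem[Li et~al.(2026)]{LZC26} Li, P., C. Zhu, and X. Chen (2026). Smoothed estimation of Wasserstein barycenters. arXiv:2605.03300.

\bibitem[Li and Nochetto(2021)]{LN21} Li, W. and R. H. Nochetto (2021). Quantitative stability and error estimates for optimal transport plans. \emph{IMA J. Numer. Anal.} 41, 1941--1965.

\bibitem[Litvak et~al.(2005)]{LPRT05} Litvak, A. E., A. Pajor, M. Rudelson, and N. Tomczak-Jaegermann (2005). Smallest singular value of random matrices and geometry of random polytopes. \emph{Adv. Math.} 195, 491--523.

\bibitem[Mallery et~al.(2025)]{MMA25} Mallery, B., J. M. Murphy, and S. Aeron (2025). Synthesis and analysis of data as probability measures with entropy-regularized optimal transport. arXiv:2501.07446.

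\bibitem[Nemirovski(2000)]{Nem00} Nemirovski, A. (2000). Topics in non-parametric statistics. In \emph{Lectures on Probability Theory and Statistics}, Lecture Notes in Math. 1738. Springer.

\bibitem[Paris(2021)]{Par21} Paris, Q. (2021). Online learning with exponential weights in metric spaces. arXiv:2103.14389.

\bibitem[Pisier(1981)]{Pis81} Pisier, G. (1981). Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle 1980--1981}, \'Ecole Polytechnique.

\bibitem[Portales et~al.(2025)]{PPC25} Portales, L., E. Pauwels, and E. Cazelles (2025). Sample complexity of optimal transport barycenters with discrete support. arXiv:2505.21274.

\bibitem[Shalev-Shwartz et~al.(2010)]{SSSS10} Shalev-Shwartz, S., O. Shamir, N. Srebro, and K. Sridharan (2010). Learnability, stability and uniform convergence. \emph{J. Mach. Learn. Res.} 11, 2635--2670.

\bibitem[Srebro et~al.(2010)]{SST10} Srebro, N., K. Sridharan, and A. Tewari (2010). Smoothness, low noise and fast rates. In \emph{Advances in Neural Information Processing Systems} 23.

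\bibitem[Tsybakov(2003)]{Tsy03} Tsybakov, A. B. (2003). Optimal rates of aggregation. In \emph{Learning Theory and Kernel Machines}, 303--313. Springer.

\bibitem[Werenski et~al.(2022)]{WJ22} Werenski, M., R. Jiang, A. Tasissa, S. Aeron, and J. M. Murphy (2022). Measure estimation in the barycentric coding model. In \emph{International Conference on Machine Learning}. arXiv:2201.12195.

\bibitem[Zhang et~al.(2024)]{ZZZ24} Zhang, L., X. Zhang, and X. Zhang (2024). Asymptotic properties of the distributional synthetic controls. arXiv:2405.00953.

\end{thebibliography}

\appendix

\section{Supplementary material for Section \ref{sec-4}}\label{app-A}

\begin{lemma}\label{lem-round}
In the setting of Section \ref{sec-4.1}, let $P$ be a coupling of $m_1,m_2,m_3$ that gives mass $q$ to the points that are not good. Then $\|P-P_x\|_1\le4|E|q$ for some $x\in\Q$.
\end{lemma}

\begin{proof}
Put $\widetilde x_{ab}:=|E|\,P(\tau_{ab})$. This number lies in $[0,1]$, because $m_3(-a-b)=1/|E|$. By the first marginal constraint, the absolute values of the vertex sums of $\widetilde x-x^0$ add up to at most $|E|q$ over $A$. By the second, the same holds over $B$.

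Regard $\widetilde x-x^0$ as a flow, directed from $a$ to $b$ on the edges where it is positive and from $b$ to $a$ on the others. By the flow decomposition theorem \citep[Theorem 3.5]{AMO93}, it is a sum of nonnegative flows along directed cycles and along directed paths from sources to sinks. The path flows have total value equal to the total supply, which is at most $|E|q$. Let $x$ be $x^0$ plus the cycle flows. Then $x$ has the same vertex sums as $x^0$ and lies coordinatewise between $x^0$ and $\widetilde x$. Hence $x\in\Q$ and $\|x-\widetilde x\|_\infty\le|E|q$.

Define $P_{\widetilde x}$ by the same formula as $P_x$. Then $\|P_x-P_{\widetilde x}\|_1\le2|E|q$. By the third marginal constraint, $P_{\widetilde x}\ge P$ at all good points, so $\|P-P_{\widetilde x}\|_1=2q$.
\end{proof}

The next lemma is a form of a known property of random sign polytopes \citep{LPRT05}. The proof follows the small-ball approach of \citet{GKKMR22}.

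\begin{lemma}\label{lem-cube}
Let $J\ge3$, and let $m\in[1,J]$ be real. There are an integer $N\ge cm\log(eJ/m)$ and vectors $\omega_1,\dots,\omega_{J-1}\in\{\pm1\}^N$ whose convex hull contains $t{\bf1}+[-\frac1{4\sqrt m},\frac1{4\sqrt m}]^N$ for all $|t|\le1/2$.
\end{lemma}

\begin{proof}
Let $k,l\ge1$ be integers. Split $N=kl$ coordinates into $l$ blocks of size $k$, and let $\omega$ be uniform on $\{\pm1\}^N$. For $x\in\R^N$ and a block $I$, the Paley--Zygmund inequality and symmetry show that $\sum_{i\in I}\omega(i)x_i\ge\|x_I\|_2/2$ with probability at least $3/32$. Since the blocks are independent,
$$\mathbb P\Big(\langle\omega,x\rangle\ge\frac{\|x\|_1}{2\sqrt k}\Big)\ge11^{-l}.$$
The $\eps$-net theorem \citep{BEHW89} states that, for any law on a finite subset of $\R^N$, some $CN\eps^{-1}\log(2/\eps)$ points of this subset meet every closed half-space of mass at least $\eps$. We apply it with $\eps=11^{-l}$. For an absolute constant $C_3\ge4$, we obtain at most $kC_3^l-3$ sign vectors whose convex hull has support function at least $\|x\|_1/(2\sqrt k)$. This hull contains $[-\frac1{2\sqrt k},\frac1{2\sqrt k}]^N$. After adding the vectors $\pm{\bf1}$, it contains $t{\bf1}+[-\frac1{4\sqrt k},\frac1{4\sqrt k}]^N$ for $|t|\le1/2$.

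If $J\ge C_3$, take $k=\max\{1,\lfloor m/C_3\rfloor\}\le m$ and $l=\lfloor\log(J/k)/\log C_3\rfloor\ge1$, repeating vectors if necessary. If $J<C_3$, take $N=1$ and the two vectors $\pm1$.
\end{proof}

The last lemma is Assouad's method, adapted to the excess risk over the best barycenter.

\begin{lemma}\label{lem-assouad}
Let the libraries $\M^1,\dots,\M^N$ and the triple $\beta$ have densities at most $K$. Let $\gamma>0$, $|t|+\gamma\le1/2$ and $12n\gamma^2\le N$. Suppose that for every $\sigma\in\{\pm1\}^N$ there is $\w\in\SJ$ with
\begin{equation}\label{oracle}
F^\beta_{t+\sigma_i\gamma}\big(\mu_B(\w;\M^i)\big)-\Phi^\beta(t+\sigma_i\gamma)\le\tfrac14G(t,\gamma),\qquad i=1,\dots,N.
\end{equation}
Then $\Ex\ge G(t,\gamma)/4$.
\end{lemma}

\begin{proof}
Given $\sigma$, generate an episode by drawing $i$ uniformly, taking the library $\M^i$, and choosing the target $\beta_j$ with probability $\pi_j(t+\sigma_i\gamma)$. We may reveal $i$ and $j$ to the procedure. The risk of a rule $f$ is $N^{-1}\sum_iF^\beta_{t+\sigma_i\gamma}(f(\M^i))$. Put $R_*:=N^{-1}\sum_i\Phi^\beta(t+\sigma_i\gamma)$ and $G:=G(t,\gamma)$. By \eqref{oracle}, $\min_\w R(\w)\le R_*+G/4$.

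The functions $e_\pm(\nu):=F^\beta_{t\pm\gamma}(\nu)-\Phi^\beta(t\pm\gamma)$ are nonnegative. Since $F_s^\beta$ is affine in $s$, they satisfy $e_++e_-\ge2G$. The $\chi^2$ divergence between $\pi(t+\gamma)$ and $\pi(t-\gamma)$ is at most $16\gamma^2/3$. Two sign vectors that differ only at $i$ thus give laws of the training sample with Kullback--Leibler divergence at most $16n\gamma^2/(3N)<1/2$, and so with total variation distance at most $1/2$. The two corresponding expectations satisfy
$$\E_+e_+(\widehat f(\M^i))+\E_-e_-(\widehat f(\M^i))\ge G .$$
Averaging over $i$ and $\sigma$, we find $\sigma$ with $\E R(\widehat f)\ge R_*+G/2$, which proves the lemma.
\end{proof}

\end{document}
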